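\documentclass[a4paper,reqno]{amsart}

\usepackage[T1]{fontenc}
\usepackage{amsthm,amssymb,bm,enumerate}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\renewcommand{\ge}{\geqslant}
\renewcommand{\le}{\leqslant}
\newcommand{\set}[1]{\mathcal{#1}}
\newcommand{\mat}[1]{\bm{\mathsf{#1}}}
\newcommand{\I}{\mat I_m}
\newcommand{\M}{\mathfrak{M}}
\newcommand{\abs}[1]{\left|#1\right|}
\newcommand{\norm}[1]{\left\|#1\right\|_\infty}
\newcommand{\C}{\mathbb{C}^{m}}
\newcommand{\CC}{\mathbb{C}^{m\times m}}

\title[The Sassenfeld characterization of H-matrices]{A short proof of the Sassenfeld characterization of H-matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Wihler has shown that a complex square matrix is an H-matrix, meaning that its comparison matrix is a non-singular M-matrix, exactly when its \emph{Sassenfeld index} is less than one for some H-matrix preconditioner. We derive this theorem in a few lines from the definitions. The tools are the triangle inequality, one eigenvector, and the Neumann series that makes the index well-defined. No characterization of M- or H-matrices is used, and no diagonal scaling is constructed.
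\end{abstract}

\maketitle

\section{Introduction}

Convergence of the Gau\ss-Seidel method can often be certified by one sweep through the rows of the system matrix. For $\mat A=[a_{ij}]\in\CC$ with no zero on the diagonal, Sassenfeld~\cite{Sas51} showed that the method converges if each of the numbers
\begin{equation}\label{eq:SF}
s_i=\frac{1}{|a_{ii}|}\Bigg(\sum_{j<i}|a_{ij}|s_j+\sum_{j>i}|a_{ij}|\Bigg),\qquad i=1,\ldots,m,
\end{equation}
is less than~$1$; see also~\cite{BW17}. The same condition defines the Nekrasov matrices, which are known to be H-matrices; see, e.g., \cite{Rob69,CDDL13}.

Wihler~\cite{Wih22,Wih23} extended the criterion to an arbitrary H-matrix preconditioner~$\mat P$. The recursion~\eqref{eq:SF} is then replaced by the linear system
\begin{equation}\label{eq:system}
\M(\mat P)\,\mat s=\abs{\mat A-\mat P}\mat e,
\end{equation}
where $\M(\mat P)$ is the comparison matrix of $\mat P$, and $\mat e=(1,\ldots,1)^\top$. His main result \cite[Thm.~4.4]{Wih22} states that $\norm{\mat s}<1$ holds for some such $\mat P$ if and only if $\mat A$ is itself an H-matrix. The proof given there rests on the equivalence between the H-matrix property and generalized diagonal dominance~\cite{Fan58}, and constructs dominance weights for $\mat A$ from those for~$\mat P$. The result can also be deduced from the theory of regular splittings and H-splittings~\cite{Var00,FS92}.

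In this note we show that neither theory is needed if one argues by contraposition. When $\mat A$ is not an H-matrix, the definition itself supplies an eigenvector $\mat x$ of $\M(\mat A)$, with $\norm{\mat x}=1$, and this one vector satisfies $|x_i|\le s_i$ for all $i$, whichever H-matrix $\mat P$ is used in~\eqref{eq:system}.

\subsection*{Outline}
In \S\ref{sc:H} we recall the definition of H-matrices and verify two elementary facts. The Sassenfeld index is defined in~\S\ref{sc:index}. The characterization (Thm.~\ref{thm:main}) is proved in~\S\ref{sc:matrices}, where we also compare the argument with earlier ones, and \S\ref{sc:concl} gives a summary. The references serve only for attribution and comparison.

\subsection*{Notation}
The modulus $\abs{\mat X}$ of a vector or matrix is taken entry by entry, as are the relations $\preceq$ and $\succeq$ between real vectors or matrices. We write $\norm{\cdot}$ for the maximum norm on $\C$ and for the induced row-sum norm, $\varrho(\cdot)$ for the spectral radius, and $\I$ for the identity.

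\section{Basic facts on H-matrices}\label{sc:H}

The \emph{comparison matrix} $\M(\mat A)$ of $\mat A=[a_{ij}]\in\CC$ has diagonal entries $|a_{ii}|$ and off-diagonal entries $-|a_{ij}|$. We call $\mat A$ an \emph{H-matrix}, and write $\mat A\in\set H_m$, if $\M(\mat A)$ is a non-singular M-matrix, that is, if
\begin{equation}\label{eq:H}
\M(\mat A)=r\I-\mat B\qquad\text{for some }\mat B\succeq\mat 0\text{ and }r>\varrho(\mat B).
\end{equation}
The class goes back to Ostrowski~\cite{Ost37}, and~\eqref{eq:H} is the definition used in~\cite{Wih22}. Two standard facts will be needed.

\begin{enumerate}[(F1)]
\item If $\mat P\in\set H_m$, then $\M(\mat P)$ has a non-negative inverse. For if $\M(\mat P)=t\I-\mat C$ with $\mat C\succeq\mat 0$ and $t>\varrho(\mat C)$, then the Neumann series gives
\[
\M(\mat P)^{-1}=\sum_{k\ge0}t^{-k-1}\mat C^k\succeq\mat 0.
\]

\item For all $\mat A,\mat P\in\CC$ we have
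\[
\M(\mat P)\preceq\M(\mat A)+\abs{\mat A-\mat P},
\]
because the $(i,j)$ entry of $\M(\mat P)-\M(\mat A)$ is $\pm(|p_{ij}|-|a_{ij}|)\le|a_{ij}-p_{ij}|$.
\end{enumerate}

\section{Sassenfeld index}\label{sc:index}

By (F1), for $\mat A\in\CC$ and $\mat P\in\set H_m$ the system~\eqref{eq:system} has the unique solution
\begin{equation}\label{eq:s}
\mat s(\mat A,\mat P):=\M(\mat P)^{-1}\abs{\mat A-\mat P}\mat e.
\end{equation}

\begin{definition}[Sassenfeld index \cite{Wih22}]
For $\mat A\in\CC$ and $\mat P\in\set H_m$, the number $\mu(\mat A,\mat P):=\norm{\mat s(\mat A,\mat P)}$ is the \emph{Sassenfeld index} of $\mat A$ relative to~$\mat P$.
\end{definition}

\begin{example}[Gau\ss-Seidel preconditioner]
Let $\mat A$ have no zero on the diagonal, and let $\mat P$ be its lower triangular part, diagonal included. With $r=\max_i|a_{ii}|$, the matrix $r\I-\M(\mat P)$ is non-negative and triangular, and its eigenvalues lie in $[0,r)$. Hence $\mat P\in\set H_m$. Forward substitution in~\eqref{eq:system} gives~\eqref{eq:SF}, so that $\mu(\mat A,\mat P)<1$ is Sassenfeld's original condition.
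\end{example}

\section{Sassenfeld matrices}\label{sc:matrices}

\subsection{Definition}

Allowing the preconditioner to range over all of $\set H_m$ leads to the following class.

\begin{definition}[Sassenfeld matrices \cite{Wih22}]
The \emph{Sassenfeld matrices} are the elements of
\[
\set S_m:=\left\{\mat A\in\CC:\ \mu(\mat A,\mat P)<1\text{ for some }\mat P\in\set H_m\right\}.
\]
\end{definition}

\subsection{Characterization ($\set S_m=\set H_m$)}

We now prove Wihler's theorem.

\begin{theorem}\label{thm:main}
The sets $\set S_m$ and $\set H_m$ coincide for every $m\ge1$.
\end{theorem}

\begin{proof}
Every $\mat A\in\set H_m$ lies in $\set S_m$, since the choice $\mat P=\mat A$ has index~$0$.

Now let $\mat A\in\CC\setminus\set H_m$. Put $r:=\max_i|a_{ii}|$ and $\mat B:=r\I-\M(\mat A)\succeq\mat 0$. Since~\eqref{eq:H} fails, $\mat B$ has an eigenvalue $\lambda\in\mathbb C$ with $|\lambda|\ge r$. A corresponding eigenvector $\mat x\in\C$, scaled to $\norm{\mat x}=1$, satisfies
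\begin{equation}\label{eq:step1}
r\abs{\mat x}\preceq\abs{\lambda\mat x}=\abs{\mat B\mat x}\preceq\mat B\abs{\mat x},
\qquad\text{that is,}\qquad
\M(\mat A)\abs{\mat x}\preceq\mat 0.
\end{equation}
For any $\mat P\in\set H_m$, it follows from (F2), \eqref{eq:step1} and $\abs{\mat x}\preceq\mat e$ that
\begin{equation}\label{eq:step2}
\M(\mat P)\abs{\mat x}
\preceq\M(\mat A)\abs{\mat x}+\abs{\mat A-\mat P}\abs{\mat x}
\preceq\abs{\mat A-\mat P}\mat e.
\end{equation}
Multiplying by $\M(\mat P)^{-1}$, which is non-negative by~(F1), we obtain $\abs{\mat x}\preceq\mat s(\mat A,\mat P)$. Hence $\mu(\mat A,\mat P)\ge1$ for every $\mat P\in\set H_m$, and so $\mat A\notin\set S_m$.
\end{proof}

\begin{remark}[Sharpness]
The threshold $1$ cannot be raised. Indeed, $\mu(\mat A,t\I)=\norm{\I-t^{-1}\mat A}\to1$ as $t\to\infty$. Together with the theorem, this shows that $\inf_{\mat P\in\set H_m}\mu(\mat A,\mat P)$ equals $0$ for H-matrices and $1$ for all other matrices.
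\end{remark}

\subsection{Relation to earlier arguments}

We compare the proof with the two routes mentioned in the introduction.

\begin{enumerate}[(i)]
\item \emph{Diagonal dominance.} The proof in~\cite{Wih22} applies, in both directions, the theorem that $\mat X\in\set H_m$ if and only if $\M(\mat X)\mat u$ is positive for some positive vector~$\mat u$; see~\cite{Fan58}. From such a vector $\mat u$ for $\mat P$, it forms $\alpha\,\mat s(\mat A,\mat P)+\mat u$ as a candidate for~$\mat A$. It introduces a defect for each row, chooses $\alpha$ large in terms of these defects, and treats rows with zero and with positive defect separately. The proof above dispenses with the dominance theorem, the weights, the parameter and the case distinction. (This description, like our theorem numbers, refers to the preprint~\cite{Wih22}; we have not compared the proof printed in the journal version~\cite{Wih23}.)
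\medskip

\item \emph{Splittings.} The shortest other derivation we know of works with the matrix $\mat Z:=\M(\mat P)-\abs{\mat A-\mat P}$. By (F1), this is a regular splitting whose iteration matrix has norm $\mu(\mat A,\mat P)$. If this norm is less than~$1$, one invokes three further results in turn. First, a matrix with a convergent regular splitting has a non-negative inverse. Second, a real matrix with non-positive off-diagonal entries and a non-negative inverse is a non-singular M-matrix; for both, see~\cite{BP94,Var00}. Thus $\mat Z$ is a non-singular M-matrix, which says that $\mat A=\mat P-(\mat P-\mat A)$ is an H-splitting in the sense of Frommer and Szyld~\cite{FS92}. Third, a matrix with an H-splitting is an H-matrix, by (F2) and the comparison theorem for M-matrices. This route needs (F1) and (F2) as well. In our proof, the lines \eqref{eq:step1} and~\eqref{eq:step2} replace all three additional results and their proofs.
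\end{enumerate}

The individual steps have classical precedents. Taking moduli in an eigenvalue equation, as in~\eqref{eq:step1}, is familiar from Wielandt's treatment of the Perron-Frobenius theorem~\cite{Wie50}, although that theorem is not needed here. The conclusion of~\eqref{eq:step1} is a form of the sign-reversal criterion of Fiedler and Pt\'ak~\cite{FP62}. The passage from~\eqref{eq:step2} to $\abs{\mat x}\preceq\mat s(\mat A,\mat P)$ is Sassenfeld's estimate, in the matrix form used in \cite[Prop.~3.2]{Wih22} to bound the iteration matrix. Our contribution is the observation that the same estimate, applied to an eigenvector of the comparison matrix, already proves the characterization.

\section{Conclusions}\label{sc:concl}

The identity $\set S_m=\set H_m$ follows directly from the spectral definition of an H-matrix. For a matrix outside $\set H_m$, the modulus of a single normalized eigenvector of the comparison matrix lies below $\mat s(\mat A,\mat P)$ for all $\mat P\in\set H_m$ at once, which forces every Sassenfeld index to be at least one. Singular matrices, reducible matrices and zero diagonal entries require no separate treatment.

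\begin{thebibliography}{CDDL13}

\bibitem[BP94]{BP94}
A.~Berman and R.~J. Plemmons, \emph{Nonnegative matrices in the mathematical sciences}, Classics in Applied Mathematics, vol.~9, SIAM, Philadelphia, 1994.

\bibitem[BW17]{BW17}
R.~Baumann and T.~P. Wihler, \emph{A note on Sassenfeld matrices}, Elem. Math. \textbf{72} (2017), no.~2, 62--65.

\bibitem[CDDL13]{CDDL13}
L.~Cvetkovi\'c, P.-F. Dai, K.~Doroslova\v{c}ki, and Y.-T. Li, \emph{Infinity norm bounds for the inverse of Nekrasov matrices}, Appl. Math. Comput. \textbf{219} (2013), 5020--5024.

\bibitem[Fan58]{Fan58}
K.~Fan, \emph{Topological proofs for certain theorems on matrices with non-negative elements}, Monatsh. Math. \textbf{62} (1958), 219--237.

\bibitem[FP62]{FP62}
M.~Fiedler and V.~Pt\'ak, \emph{On matrices with non-positive off-diagonal elements and positive principal minors}, Czechoslovak Math. J. \textbf{12} (1962), 382--400.

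\bibitem[FS92]{FS92}
A.~Frommer and D.~B. Szyld, \emph{H-splittings and two-stage iterative methods}, Numer. Math. \textbf{63} (1992), 345--356.

\bibitem[Ost37]{Ost37}
A.~Ostrowski, \emph{\"Uber die Determinanten mit \"uberwiegender Hauptdiagonale}, Comment. Math. Helv. \textbf{10} (1937), 69--96.

\bibitem[Rob69]{Rob69}
F.~Robert, \emph{Blocs-H-matrices et convergence des m\'ethodes it\'eratives classiques par blocs}, Linear Algebra Appl. \textbf{2} (1969), 223--265.

\bibitem[Sas51]{Sas51}
H.~Sassenfeld, \emph{Ein hinreichendes Konvergenzkriterium und eine Fehlerabsch\"atzung f\"ur die Iteration in Einzelschritten bei linearen Gleichungen}, Z. Angew. Math. Mech. \textbf{31} (1951), 92--94.

\bibitem[Var00]{Var00}
R.~S. Varga, \emph{Matrix iterative analysis}, expanded ed., Springer Series in Computational Mathematics, vol.~27, Springer, Berlin, 2000.

\bibitem[Wie50]{Wie50}
H.~Wielandt, \emph{Unzerlegbare, nicht negative Matrizen}, Math. Z. \textbf{52} (1950), 642--648.

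\bibitem[Wih22]{Wih22}
T.~P. Wihler, \emph{A note on the Sassenfeld criterion and its relation to H-matrices}, preprint, arXiv:2201.05628, 2022.

\bibitem[Wih23]{Wih23}
T.~P. Wihler, \emph{A generalized Sassenfeld criterion and its relation to H-matrices}, Electron. Trans. Numer. Anal. \textbf{58} (2023), 621--628.

\end{thebibliography}

\end{document}
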